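# An accelerated linesearch algorithm for convex bilevel optimization problems with optimal rates for every modulus of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the selection of a minimizer of a convex function $\phi+\psi$ on a Hilbert space by a strongly convex function or by a contraction. Hanjing, Thongpaen and Suantai proved strong convergence of a linesearch method, without a rate, when $\nabla\phi$ is uniformly continuous on bounded sets and the step sizes stay away from zero. We give an algorithm that converges strongly with no condition on the step sizes and for merely continuous $\phi$. If $\nabla\phi$ has modulus of continuity $\omega$, a variant that does not know $\omega$ converges strongly with inner error $o(N^{-1/2}\omega(N^{-3/2}))$ after $N$ gradient evaluations. Under an error bound of order $m>1$, we approximate the bilevel solution within $O(\Lambda)$, where $\Lambda^{2m-1}=N^{-1/2}\omega(\Lambda N^{-3/2})$. Among deterministic first-order methods, the first rate is optimal for every $\omega$, and the second is optimal whenever $\omega(t)/t^{m-1}$ is nonincreasing, which includes every $m\ge2$.

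**Keywords:** convex bilevel optimization; linesearch; viscosity approximation; strong convergence; modulus of continuity; lower complexity bound

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

A convex model often has many minimizers, and a second criterion is needed to choose among them. Let $H$ be a real Hilbert space and let $\phi,\psi:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. We consider the outer-level problem

$$\min_{x\in S^\star}h(x),\tag{1.1}$$

where $h$ is strongly convex and $S^\star$ consists of the solutions of the inner-level problem

$$\min_{x\in H}F(x),\qquad F:=\phi+\psi.\tag{1.2}$$

We also consider the viscosity problem of finding $v^\star=P_{S^\star}f(v^\star)$ for a contraction $f$; see [2]. It reduces to (1.1) when $f=I-t\nabla h$, but in general it has no outer objective.

For Lipschitz continuous $\nabla\phi$, the method BiG-SAM of Sabach and Shtern [3] has inner rate $O(1/k)$, and Merchav, Sabach and Teboulle [4] reached $O(1/k^2)$. Recently, Shehu [5] proved strong convergence together with the rate $o(1/k^2)$ for $h=\frac12\|\cdot-a\|^2$. Rates under Hölderian error bounds were obtained by Chen et al. [6], for Lipschitz gradients and for Lipschitz objectives, and by Song, Shi and Jiang [7]. Outer levels that are not gradients are covered by Boţ et al. [8], who prove residual rates and weak convergence of averages for hierarchical variational inequalities whose single-valued parts are Lipschitz.

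Less is known without a Lipschitz gradient. In finite dimensions, Latafat et al. [9] treat locally Lipschitz gradients, and Amini and Yousefian [10] treat nonsmooth problems on compact sets. Bello Cruz and Nghia [11] solved (1.2) by a linesearch under the following condition.

**A.** The gradient $\nabla\phi$ exists on an open neighborhood of $\operatorname{dom}\psi$, and it is bounded and uniformly continuous on each bounded part of $\operatorname{dom}\psi$.

Under condition A, Hanjing, Thongpaen and Suantai [1, Theorem 7] proved that an inertial viscosity method converges strongly to $v^\star$. Their theorem gives no rate, and it assumes that the step sizes returned by the linesearch are bounded away from zero. This is a real restriction. For $\phi(x)=|x|^{3/2}$ on $\mathbb R$ and $\psi=0$, the difference quotients of $\nabla\phi$ blow up at the minimizer, so their step sizes vanish along every sequence of nonzero points that tends to it.

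Using a different algorithm, we improve this theorem as follows.

1) We remove both the step size hypothesis and condition A (Theorem 7). The function $\phi$ may be nonsmooth and unbounded on bounded sets, $h$ may be nonsmooth, and no problem constant is needed. If $\nabla\phi$ is Lipschitz merely near $v^\star$, the inner rate is $o(1/k^2)$. Thus the strong convergence and the value rate of [5] extend to arbitrary contractions and to nonsmooth $h$.

2) If $\nabla\phi$ has modulus $\omega$ and $F$ satisfies an error bound of order $m$, we bound the distance to $v^\star$ (Theorem 9) and prove a matching lower bound (Theorem 13). For $\nu$-Hölder gradients, $0<\nu\le1$, and $m\ge1+\nu$, the optimal rate is
$$N^{-\frac{1+3\nu}{2(2m-1-\nu)}}.$$

3) Without an error bound, one strongly convergent method has inner error $o(N^{-1/2}\omega(N^{-3/2}))$ for all $\omega$ simultaneously (Theorem 10). This covers every problem admitted in [1], and no deterministic first-order method guarantees more (Theorem 12).

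We do not claim the upper exponents in 2) for Lipschitz gradients or Lipschitz objectives as new; compare [6,7]. To our knowledge, the bilevel results for general moduli, including the Hölder exponents $0<\nu<1$, are new. For single-level problems, methods adapting to Hölder and more general moduli are due to Nesterov [12,13].

## 2. Notation and tools for the convergence analysis

Write $D=\operatorname{dom}\psi$ and $\Delta(x)=F(x)-\min F$. Let $B(x,\rho)$ denote a closed ball, $P_K$ the metric projection onto $K$, and $t_+=\max\{t,0\}$. Our standing assumptions are the following.

**B1.** $\phi$ and $\psi$ are proper, convex and lower semicontinuous, $D\subseteq\operatorname{int}\operatorname{dom}\phi$, and $S^\star\ne\emptyset$.

**B2.** $G:D\to H$ is bounded on bounded sets, and there are $v^\star\in S^\star$, $p\in H$ and $s\in(0,1]$ such that
$$\langle p,v-v^\star\rangle\ge0\quad(v\in S^\star),\qquad \langle G(x)-p,x-v^\star\rangle\ge s\|x-v^\star\|^2\quad(x\in D).$$

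Condition A implies the inclusion in B1. Under B1, $\partial\phi$ is nonempty and locally bounded at every point of $D$, and $\partial F=\partial\phi+\partial\psi$; see [14, Chapters 8 and 16]. We fix any selection $\phi'(x)\in\partial\phi(x)$ on $D$, and a vector $g^\star\in\partial\phi(v^\star)$ with $-g^\star\in\partial\psi(v^\star)$.

If $u=\operatorname{prox}_{\mu\psi}(z-\xi)$, then $z-\xi-u\in\mu\partial\psi(u)$. Hence, for all $v\in D$,

$$\mu\psi(u)-\mu\psi(v)+\langle\xi,u-v\rangle\le\tfrac12\big(\|z-v\|^2-\|u-v\|^2-\|u-z\|^2\big).\tag{2.1}$$

**Proposition 1.** *Under B1, assumption B2 holds in each of the following cases:*

*1) $G=I-f$, where $f:D\to H$ is a $c$-contraction, and $v^\star=P_{S^\star}f(v^\star)$;*

*2) $G(x)\in\partial h(x)$, where $h:H\to\mathbb R$ is strongly convex and bounded on bounded sets, and $v^\star$ solves (1.1).*

*Proof.* In 1), Banach's theorem gives $v^\star$, and we take $p=G(v^\star)$ and $s=1-c$. In 2), $h$ is continuous, and $\partial h$ is strongly monotone and bounded on bounded sets. The optimality condition for (1.1) provides $p\in\partial h(v^\star)$. ∎

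A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. It is necessarily continuous. We say that $\phi'$ has modulus $\omega$ on a set if $\|\phi'(x)-\phi'(y)\|\le\omega(\|x-y\|)$ for distinct $x,y$ in that set. Constant moduli are allowed and describe nonsmooth functions. Under condition A, on every bounded subset of $D$ the formula
$$\omega(t)=t+\sup_{x\ne y}\|\nabla\phi(x)-\nabla\phi(y)\|\min\{1,t/\|x-y\|\}$$
defines a modulus of $\nabla\phi$ with $\omega(0+)=0$.

For $r,\lambda,N>0$, put
$$Q_r(\lambda)=r^{-1}\lambda^{1/2}\omega(r\lambda^{3/2}),\qquad \Omega(N)=N^{-1/2}\omega(N^{-3/2}).$$
The function $Q_r$ is an increasing bijection of $(0,\infty)$, and $Q_r(\lambda)$ is nonincreasing in $r$. Moreover,

$$Q_r(K\lambda)\le K^2Q_r(\lambda)\quad(K\ge1),\qquad \omega(1)\lambda^2\le Q_r(\lambda)\le\frac{\Omega(1/\lambda)}r\quad(r,\lambda\le1).\tag{2.2}$$

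Some results use a local error bound.

**EB.** There are $m>1$ and $\alpha,\rho_0>0$ such that $\Delta(x)\ge\alpha\operatorname{dist}(x,S^\star)^m$ on $D\cap B(v^\star,\rho_0)$.

Given $m>1$, let $q=1/(m-1)$, and let $\Lambda(N)$ be the unique positive root of

$$\Lambda^{2m-2}=Q_\Lambda(1/N),\qquad\text{that is,}\qquad\Lambda^{2m-1}=N^{-1/2}\omega(\Lambda N^{-3/2}).\tag{2.3}$$

Then $\Lambda(N)\to0$ as $N\to\infty$. Since $Q_r$ is nonincreasing in $r$, for $K\ge1$ we have

$$r^{2m-2}\le KQ_r(1/N)\quad\Longrightarrow\quad r\le K^{q/2}\Lambda(N).\tag{2.4}$$

In particular, $\Lambda(N/K)\le K^q\Lambda(N)$ by (2.2).

The conflict between the two levels is measured by
$$b(A)=\sup_{x\in D}\chi_A(x),\qquad \chi_A(x)=-\langle p,x-v^\star\rangle-\frac s4\|x-v^\star\|^2-\frac A4\Delta(x).$$
This is a damped version of the gap function of Attouch and Czarnecki [15].

**Lemma 2.** *We have $0\le b(A)\le\|p\|^2/s$, and $b(A)\to0$ as $A\to\infty$. Under EB, $b(A)\le C_0A^{-q}$ for some constant $C_0$.*

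*Proof.* The bounds follow from $\chi_A(v^\star)=0$ and Young's inequality. Also, $\chi_A(x)>0$ implies
$$\|x-v^\star\|\le4\|p\|/s,\qquad \Delta(x)\le4\|p\|^2/(sA).$$
The function $b$ is nonincreasing. If its limit were positive, there would be $\delta>0$ and points $x_n$ with $\chi_n(x_n)>\delta$. These points form a bounded minimizing sequence for $F$. A weak cluster point $v$ lies in $S^\star$ and satisfies $\langle p,v-v^\star\rangle\le-\delta$, contrary to B2.

Assume EB and let $\chi_A(x)>0$. Put $t=\rho_0/(\rho_0+4\|p\|/s)$, $x'=v^\star+t(x-v^\star)$ and $d=\operatorname{dist}(x',S^\star)$. By B2, $\langle p,x'-v^\star\rangle\ge-\|p\|d$. Concavity of $\chi_A$ and EB give
$$0<t\chi_A(x)\le\chi_A(x')\le\|p\|d-A\alpha d^m/4.$$
Thus $d\le(4\|p\|/(\alpha A))^q$ and $\chi_A(x)\le\|p\|d/t$. ∎

We also need a standard fact about real sequences.

**Lemma 3.** *If $W_{k+1}\le(1-t_k)W_k+t_k\sigma_k$, where $t_k\in[0,1]$ and $\sum t_k=\infty$, then $\limsup W_k\le\limsup\sigma_k$.*

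*Proof.* For $\sigma>\limsup\sigma_k$ and all large $k$, we have $(W_{k+1}-\sigma)_+\le(1-t_k)(W_k-\sigma)_+$. Hence $(W_k-\sigma)_+\to0$. ∎

## 3. Main convergence theorems

### 3.1. Strong convergence without smoothness

Assumptions B1 and B2 are in force in Sections 3.1 and 3.2. Every linesearch trial counts as an iteration, so the rates below include the cost of backtracking.

---

**Algorithm 1** Accelerated viscosity algorithm with a relaxed linesearch.

Choose $x_0=z_0\in D$, $\gamma\in(0,\frac12]$ and a nonincreasing function $r:[1,\infty)\to(0,1]$. Set $A_0=1$ and $\lambda_0=\frac12$.

For $k\ge0$, put $r_k=r(A_k)$, $\hat A_k=(1+\gamma\lambda_k)A_k$ and $\mu_k=\lambda_k\hat A_k$. Compute
$$\begin{aligned}
y_k&=(1-\lambda_k)x_k+\lambda_kz_k,\\
w_k&=\operatorname{prox}_{\mu_k\psi}\big(z_k-\lambda_kG(z_k)-\mu_k\phi'(y_k)\big),\\
\hat z_k&=\operatorname{prox}_{\mu_k\psi}\big(z_k-\lambda_kG(w_k)-\mu_k\phi'(y_k)\big),\\
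\hat x_k&=(1-\lambda_k)x_k+\lambda_kw_k,\\
e_k&=\hat A_k\langle\phi'(\hat x_k)-\phi'(y_k),\hat x_k-y_k\rangle.
\end{aligned}$$
Accept the iteration if
$$e_k+\frac{\lambda_k^2}2\|G(w_k)-G(z_k)\|^2\le\frac14\|w_k-z_k\|^2+\lambda_kr_k^2.\tag{3.1}$$
Set
$$(x_{k+1},z_{k+1},A_{k+1},\lambda_{k+1})=\begin{cases}(\hat x_k,\hat z_k,\hat A_k,\min\{\frac12,2\lambda_k\})&\text{if it is accepted},\\ (x_k,z_k,A_k,\lambda_k/2)&\text{otherwise}.\end{cases}$$

---

**Remark 1.** For $G=I-f$, the point $z_k-\lambda_kG(z_k)$ is the viscosity step $\lambda_kf(z_k)+(1-\lambda_k)z_k$. As in [1], a trial uses two proximal evaluations. The update has the form of the accelerated mirror-prox step of Chen, Lan and Ouyang [16], and the additive tolerance in (3.1) follows Nesterov [12]. Here the linesearch also controls the viscosity weight, and the weight $A_k$ of the inner problem grows only on accepted steps. This coupling replaces the step size hypothesis of [1].

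Define
$$\ell(x)=\langle p,x-v^\star\rangle+\frac s2\|x-v^\star\|^2,\qquad W_k=A_k\Delta(x_k)+\ell(x_k)+\frac12\|z_k-v^\star\|^2.$$
The convex function $\ell$ stands in for the outer objective, which need not exist. Although $W_k$ may be negative, the definition of $b$ gives

$$W_k+b(A_k)\ge\frac34A_k\Delta(x_k)+\frac s4\|x_k-v^\star\|^2+\frac12\|z_k-v^\star\|^2.\tag{3.2}$$

In the next three proofs we translate so that $v^\star=0$, and we omit the index when discussing a single iteration.

**Lemma 4.** *If iteration $k$ is accepted, then*
$$W_{k+1}\le\Big(1-\frac s4\lambda_k\Big)W_k+\lambda_k\big(b(A_k)+r_k^2\big).$$
*Otherwise $W_{k+1}=W_k$.*

*Proof.* Only the first claim needs proof. Put $g=\phi'(y)$ and $P=\langle g,w\rangle+\psi(w)-\psi(0)$. The affine function $\phi(y)+\langle g,\cdot-y\rangle$ lies below $\phi$ at $x$ and at $0$. Therefore
$$\phi(\hat x)\le\phi(y)+\langle g,\hat x-y\rangle+e/\hat A\le(1-\lambda)\phi(x)+\lambda\phi(0)+\lambda\langle g,w\rangle+e/\hat A.$$
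Convexity of $\psi$ and the inequality $(1-\lambda)\hat A\le(1-\lambda/2)A$ give

$$\hat A\Delta(\hat x)\le(1-\lambda/2)A\Delta(x)+\mu P+e.\tag{3.3}$$

This holds whether or not the iteration is accepted.

Apply (2.1) with $(u,v)=(w,\hat z)$ and with $(u,v)=(\hat z,0)$, and add:
$$\mu P+\lambda\langle G(w),w\rangle\le\tfrac12\big(\|z\|^2-\|\hat z\|^2-\|w-z\|^2-\|w-\hat z\|^2\big)+\lambda\langle G(w)-G(z),w-\hat z\rangle.$$
Young's inequality and (3.1) yield

$$\mu P+e+\lambda\langle G(w),w\rangle+\tfrac14\|w-z\|^2\le\tfrac12\|z\|^2-\tfrac12\|\hat z\|^2+\lambda r^2.\tag{3.4}$$

By B2, convexity of $\ell$, and $s\lambda\le\frac12$, respectively,
$$\langle G(w),w\rangle\ge\ell(w)+\tfrac s2\|w\|^2,\qquad \lambda\ell(w)\ge\ell(\hat x)-(1-\lambda)\ell(x),$$
$$\tfrac{s\lambda}2\|w\|^2+\tfrac14\|w-z\|^2\ge\tfrac{s\lambda}4\|z\|^2.$$
Combining these with (3.3) and (3.4), we obtain
$$W_{k+1}\le W_k-\lambda\Big[\tfrac12A\Delta(x)+\ell(x)+\tfrac s4\|z\|^2\Big]+\lambda r^2.$$
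Since $s\le1$, the bracket is at least
$$\tfrac s4W_k+\big(1-\tfrac s4\big)\big(\tfrac14A\Delta(x)+\ell(x)\big)\ge\tfrac s4W_k-b(A).\qquad∎$$

**Lemma 5.** *There is $R>0$, independent of $\gamma$ and $r(\cdot)$, such that $\|x_k-v^\star\|$, $\|z_k-v^\star\|$ and $A_k\Delta(x_k)$ are at most $R$ for all $k$, and*
$$e_k\le\tfrac12\|w_k-z_k\|^2+1\quad\Longrightarrow\quad\|w_k-v^\star\|\le R.$$

*Proof.* Lemmas 2 and 4 give $W_k\le\max\{W_0,\frac4s(\|p\|^2/s+1)\}$. The first three bounds follow from (3.2), and they also bound $G(z_k)$. Next, (2.1) with $(u,v)=(w,0)$ and (3.3) give
$$\tfrac12\|w\|^2\le A\Delta(x)+\tfrac12\|z\|^2+\big(e-\tfrac12\|w-z\|^2\big)+\|G(z)\|\|w\|.$$
This proves the implication after enlarging $R$. ∎

From now on, let $U=D\cap B(v^\star,R+1)$ and $\Gamma=\sup_U\|G\|$. The next lemma is the only estimate we need for the linesearch.

**Lemma 6.** *Suppose that, for all $k\ge k_0$, the map $\phi'$ is bounded in norm by $M$ and has modulus $\omega$ on $D\cap B(x_k,\rho)$, where $\rho>0$. Assume that one of the following holds:*

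*(a) $G$ is $L$-Lipschitz on $U$;*

*(b) $r_k^2\sqrt{A_k}\ge\sigma>0$ for all $k$.*

*Then*
$$\frac1{A_k}\le C\,Q_{r_k}\Big(\frac1{\gamma(k+1)}\Big)\qquad(k\ge k_0),\tag{3.5}$$
*where $C$ depends only on $k_0,\rho,M,\omega(1),R,\Gamma,\|g^\star\|$, and $L$ or $\sigma$.*

*Proof.* Fix $\beta_0\in(0,2^{-k_0-1}]$ such that
$$c_0:=\omega(1)\beta_0^2\le\tfrac1{16},\qquad\beta_0(2R+\Gamma+M+\|g^\star\|)\le\rho.$$
We also require $2L\beta_0\le1$ in case (a), and $4\Gamma^2\beta_0\le\sigma$ in case (b).

**Step 1.** We show that an iteration $j\ge k_0$ with $A_jQ_{r_j}(\lambda_j)\le c_0$ is accepted.

By (2.2), $\lambda\le\lambda\sqrt A\le\beta_0$. Hence $\|y-x\|\le2R\lambda\le\rho$, and so $\|\phi'(y)\|\le M$. Since $0=\operatorname{prox}_{\mu\psi}(-\mu g^\star)$, nonexpansiveness gives
$$\|w\|\le R+\Gamma+\mu(M+\|g^\star\|).$$
As $\lambda\mu\le2\beta_0^2\le\beta_0$, we obtain $\|\hat x-x\|=\lambda\|w-x\|\le\rho$. Thus the modulus applies to $y$ and $\hat x$.

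Put $t=\|w-z\|$ and $t_0=r\sqrt\lambda$. If $t=0$, then (3.1) is immediate. Otherwise $\|\hat x-y\|=\lambda t$, and
$$e\le2A\lambda t\,\omega(\lambda t_0)\max\{1,t/t_0\}\le2AQ_r(\lambda)(t^2+t_0^2)\le\tfrac18(t^2+\lambda r^2).$$
Lemma 5 now gives $w\in U$. In case (a), the second term on the left of (3.1) is at most $t^2/8$. In case (b), $\lambda\le\beta_0r^2/\sigma$, so that term is at most $2\Gamma^2\lambda^2\le\lambda r^2/2$. In both cases (3.1) holds.

**Step 2.** Fix $k\ge k_0$ and define $\lambda_*$ by $A_kQ_{r_k}(\lambda_*)=c_0$. By (2.2), $\lambda_*<1$ and $\beta:=\lambda_*\sqrt{A_k}\le\beta_0$. If $k_0\le j\le k$ and $\lambda_j\sqrt{A_j}\le\beta$, then $r_j\ge r_k$ and (2.2) give
$$A_jQ_{r_j}(\lambda_j)\le A_jQ_{r_k}\big(\lambda_*\sqrt{A_k/A_j}\big)\le c_0,$$
so iteration $j$ is accepted. An acceptance does not decrease $\lambda_j\sqrt{A_j}$, and a rejection halves it. Since $\lambda_{k_0}\ge2^{-k_0-1}\ge\beta$, induction yields
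$$\lambda_j\sqrt{A_j}\ge\beta/2\qquad(k_0\le j\le k).$$

Let $n_+$ and $n_-$ count the accepted and rejected iterations in $[k_0,k)$. Each acceptance increases $\sqrt{A_j}$ by at least $\gamma\lambda_j\sqrt{A_j}/3\ge\gamma\beta/6$. Therefore $n_+\le6/(\gamma\lambda_*)$. Also,
$$\lambda_*/2\le\lambda_k\le2^{n_+-n_--1},$$
so $n_-\le n_++\log_2(1/\lambda_*)$. It follows that $k+1\le(k_0+14)/(\gamma\lambda_*)$. By (2.2),
$$\frac{c_0}{A_k}=Q_{r_k}(\lambda_*)\le(k_0+14)^2Q_{r_k}\Big(\frac1{\gamma(k+1)}\Big).\qquad∎$$

**Theorem 7.** *Let B1 and B2 hold, and run Algorithm 1. Then:*

*1) $A_k\to\infty$ and $\limsup W_k\le\frac4s\lim r_k^2$.*

*2) If $r(A)\to0$ as $A\to\infty$, then $x_k\to v^\star$ and $z_k\to v^\star$ strongly, and $\Delta(x_k)=o(1/A_k)$.*

*3) If in addition $r(A)\ge A^{-1/4}$ and $\phi'$ has modulus $\omega$ on a neighborhood of $v^\star$ in $D$, then $\Delta(x_k)=o(Q_{r_k}(1/k))$. In particular, $\Delta(x_k)=o(1/k^2)$ if $\phi'$ is Lipschitz near $v^\star$.*

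*Proof.* Let $\mathcal K$ be the set of accepted iterations, so that $A_k=\prod_{j\in\mathcal K,\,j<k}(1+\gamma\lambda_j)$. Suppose that $\bar A=\sup A_k<\infty$. Then $\sum_{j\in\mathcal K}\lambda_j<\infty$. By (3.1) and Lemma 5, $\|x_{j+1}-x_j\|\le2R\lambda_j$ for $j\in\mathcal K$. Hence $x_k$ converges strongly to some $\bar x$.

Lower semicontinuity gives $\Delta(\bar x)\le R$, so $\bar x\in D$. Thus $\|\phi'\|\le M$ on $D\cap B(\bar x,2\rho)$ for some $M,\rho>0$. Lemma 6(b) applies with a large $k_0$, $\omega\equiv2M$ and $\sigma=r(\bar A)^2$. It gives $1/A_k=O(k^{-1/2})$, a contradiction.

Therefore $A_k\to\infty$ and $\sum_{j\in\mathcal K}\lambda_j=\infty$. Lemmas 2, 3 and 4 prove 1), and (3.2) then proves 2). In the setting of 3), the convergence $x_k\to v^\star$ allows us to apply Lemma 6(b) with $\sigma=1$. Together with (2.2), it gives $1/A_k=O(Q_{r_k}(1/k))$. Finally, $Q_r(\lambda)=L\lambda^2$ when $\omega(t)=Lt$. ∎

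By Proposition 1, Theorem 7 covers both problems of [1, Theorem 7]. The fixed choice $\gamma=\frac12$, $r(A)=A^{-1/4}$ is always admissible.

### 3.2. Rates for an arbitrary modulus

We now add one assumption.

**B3.** $G$ is Lipschitz on $U$, and $\phi'$ has modulus $\omega$ on $U$.

In the setting of [1], B3 holds automatically for some $\omega$. Under B3, Lemma 6(a) applies with $k_0=0$ and $\rho=1$. Thus (3.5) holds for all $k$, with a constant independent of $\gamma$ and $r(\cdot)$.

**Lemma 8.** *Assume EB and $\gamma q\le s/8$. If $r_k^2\le\bar r^2+A_k^{-q}$ for all $k$, where $\bar r\ge0$, then*
$$W_k+b(A_k)\le\frac4s\bar r^2+C_1A_k^{-q},$$
*with $C_1$ independent of $\gamma$, $\bar r$ and $r(\cdot)$.*

*Proof.* Put $V_k=W_k-4\bar r^2/s$ and $C_2=\max\{W_0,8(C_0+1)/s\}$. Then $V_0\le C_2$. If $V_k\le C_2A_k^{-q}$ and iteration $k$ is accepted, Lemmas 2 and 4 give
$$V_{k+1}\le C_2\big(1-\tfrac s8\lambda_k\big)A_k^{-q}\le C_2(1+\gamma\lambda_k)^{-q}A_k^{-q}=C_2A_{k+1}^{-q}.$$
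A rejection changes neither $V_k$ nor $A_k$. Take $C_1=C_2+C_0$. ∎

**Theorem 9.** *Let B1–B3 and EB hold. Run Algorithm 1 with $r(A)=A^{-q/2}$ and $\gamma q\le s/8$. Then there is a constant $C$ such that, for all $k\ge1$,*
$$\|x_k-v^\star\|\le C\Lambda(k),\qquad\Delta(x_k)\le C\Lambda(k)^{2m}.$$
*If $G=\nabla h$ and $p=\nabla h(v^\star)$, then also $|h(x_k)-h(v^\star)|\le C\Lambda(k)^2$.*

*Proof.* The constant $C$ may change from line to line. Lemma 8 with $\bar r=0$ and (3.2) give
$$\|x_k-v^\star\|\le Cr_k,\qquad\Delta(x_k)\le Cr_k^2/A_k=Cr_k^{2m}.$$
By (3.5) and (2.2), $r_k^{2m-2}=1/A_k\le C\gamma^{-2}Q_{r_k}(1/k)$. Hence $r_k\le C\Lambda(k)$ by (2.4).

For the last claim, $-b(A_k)-\frac14A_k\Delta(x_k)\le\ell(x_k)\le W_k$, so $|\ell(x_k)|\le Cr_k^2$. Since $\nabla h$ is Lipschitz on $U$, we have $|h(x_k)-h(v^\star)-\ell(x_k)|\le C\|x_k-v^\star\|^2$. ∎

**Remark 2.** Suppose that $\omega$ and the Lipschitz constant $L$ of $G$ are valid on all of $D$. The proofs show that $C$ then depends only on $m,\alpha,\rho_0,s,\gamma,L,\omega(1)$ and on upper bounds for $\|x_0-v^\star\|$, $\Delta(x_0)$, $\|p\|$, $\|G(v^\star)\|$, $\|\phi'(v^\star)\|$ and $\|g^\star\|$.

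Theorem 9 uses $m$, while the rate in Theorem 7 may exceed $\Omega(k)$ by a factor up to $1/r_k$. We address both points by running several constant tolerances at once. Parallel copies with geometric tolerances appear in Renegar and Grimmer [17], and our selection rule is a form of Lepskii's principle [18].

---

**Algorithm 2** Adaptive choice of the tolerance.

Take $x_0\in D$ and a constant $s$ for which B2 holds. For $i\ge1$, let *run $i$* be Algorithm 1 started at $x_0$ with $\gamma=1/(2i)$ and $r\equiv2^{-i}$.

At stage $n\ge1$, advance run $i$ to iteration $\lfloor n/i^2\rfloor$. Denote its current point and weight by $x_n^i$ and $A_n^i$, and put $\delta_n^i=8\cdot4^{-i}/(sA_n^i)$.

Let $I_n$ be the largest integer $I\in[1,\sqrt n]$ such that, for all $1\le i<I$,
$$\|x_n^{i+1}-x_n^i\|\le10\cdot2^{-i}/s,\qquad F(x_n^{i+1})\le F(x_n^i)+\delta_n^{i+1}.\tag{3.6}$$
Return $\bar x_n=x_n^{I_n}$.

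---

The first $n$ stages use fewer than $2n$ iterations of Algorithm 1 in total, and $O(n)$ values of $F$.

**Theorem 10.** *Let B1–B3 hold. Then Algorithm 2 satisfies*
$$\bar x_n\to v^\star\ \text{strongly},\qquad\Delta(\bar x_n)=o\big(n^{-1/2}\omega(n^{-3/2})\big).$$
*If EB also holds, then $\|\bar x_n-v^\star\|=O(\Lambda(n/\ln^3n))$.*

*Proof.* Call run $i$ *accurate* at stage $n$ if its current iterate satisfies $W+b(A)\le6\cdot4^{-i}/s$. By (3.2), an accurate run has
$$\|x_n^i-v^\star\|\le5\cdot2^{-i}/s,\qquad\Delta(x_n^i)\le\delta_n^i.$$
If runs $1,\dots,i$ are accurate and $i\le\sqrt n$, it follows that $I_n\ge i$. Summing (3.6) from $i$ to $I_n-1$ then gives

$$\|\bar x_n-v^\star\|\le25\cdot2^{-i}/s,\qquad\Delta(\bar x_n)\le\sum_{j\ge i}\delta_n^j.\tag{3.7}$$

By part 1) of Theorem 7 and Lemma 2, each fixed run is accurate at all sufficiently late stages. Thus (3.7) eventually holds for every fixed $i$, and $\bar x_n\to v^\star$.

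For all $j$ and $n$, (3.5) and (2.2) give

$$1/A_n^j\le CQ_{2^{-j}}(2j^3/n)\le4Cj^62^j\Omega(n).\tag{3.8}$$

Consequently, for every $i$,
$$\limsup_{n\to\infty}\frac{\Delta(\bar x_n)}{\Omega(n)}\le\frac{32C}s\sum_{j\ge i}j^62^{-j}.$$
Letting $i\to\infty$ proves the inner rate.

Assume EB, let $n$ be large, and put $N=n/\ln^3n$. By (2.2) and (2.3), $\Lambda(N)^{2m-2}\ge\omega(1)/N^2$. So every $i$ with $2^{-i}\ge\Lambda(N)$ is $O(\ln n)$. For these $i$, (3.8) and (2.2) yield
$$1/A_n^i\le C'Q_{\Lambda(N)}(1/N)=C'\Lambda(N)^{2m-2},$$
with $C'$ independent of $i$ and $n$. By Lemma 8 with $\bar r=2^{-i}$, there is $C''\ge1$ such that run $i$ is accurate whenever $i\ge4q/s$ and $2^{-i}\ge C''\Lambda(N)$. The finitely many runs with $i<4q/s$ are also accurate for large $n$. Apply (3.7) to the largest $i$ with $2^{-i}\ge C''\Lambda(N)$. ∎

### 3.3. Optimality of the rates

Let $H$ be infinite-dimensional and $\psi=0$. A *method* is any deterministic rule that knows $h$ and produces points $u_1,u_2,\dots$, where $u_t$ depends on $\phi$ only through its values and gradients at $u_1,\dots,u_{t-1}$. Reported approximations are counted among these points.

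Our building block is a locally smoothed maximum of linear functions, as in Guzmán and Nemirovski [19]. Given orthonormal vectors $a_1,\dots,a_n$ and $\tau>0$, put $\eta=\tau/(12n)$ and
$$g(x)=\max\Big\{-\tau,\max_{1\le i\le n}\big(\langle a_i,x\rangle-2i\eta\big)\Big\},\qquad E(x)=\min_{u\in H}\Big\{g(x+u)+\frac{\|u\|^2}{2\eta}\Big\}.$$

**Lemma 11.** *The function $E$ is convex and differentiable, and has the following properties.*

*1) $\|\nabla E\|\le1$, and $\nabla E$ has modulus $2\omega(\cdot)/\omega(\eta)$ for every modulus $\omega$.*

*2) $E$ depends only on the coordinates $\langle a_i,x\rangle$ and is nondecreasing in each. Moreover, $E(0)\le0$, $\min E=E(-\tau\sum a_i)=-\tau$, and $E(x)\ge\langle a_i,x\rangle-\tau/4$ for every $i$.*

*3) If $\langle a_i,x\rangle=0$ for all $i\ge t$, then $E(x)$ and $\nabla E(x)$ are determined by $x$ and $a_1,\dots,a_t$.*

*Proof.* The function $E$ is the Moreau envelope of a convex 1-Lipschitz function. Hence $g-\eta/2\le E\le g$, the minimizing $u$ equals $-\eta\nabla E(x)$ and has norm at most $\eta$, and $\nabla E$ is $1/\eta$-Lipschitz. Now 1) follows from $\min\{1,t/\eta\}\le\omega(t)/\omega(\eta)$. Part 2) follows from the definitions and $2n\eta+\eta/2\le\tau/4$.

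In 3), the affine piece with index $t$ dominates all later pieces on $B(x,\eta)$. Deleting those pieces changes neither the minimizing $u$ nor the minimum value. ∎

Part 3) lets us choose the vectors while a method runs. After it produces $u_t$, we choose $a_t$ orthogonal to $u_1,\dots,u_t$ and to the earlier vectors. Later choices do not alter earlier answers, and in the end

$$\langle a_i,u_t\rangle=0\qquad(1\le t\le i\le n).\tag{3.9}$$

**Theorem 12.** *Let $h=\frac12\|\cdot\|^2$, let $\omega$ be a modulus, and let $\varepsilon_N\to0$. For every method there is a convex differentiable $\phi$, with a minimizer in $B(0,1)$ and with gradient of modulus $\omega$ on $H$, such that*
$$\min_{t\le N}\Delta(u_t)\ge\varepsilon_N\Omega(N)\quad\text{for infinitely many }N.$$

*Proof.* Choose $n_1<n_2<\cdots$ with $\varepsilon_{n_j}\le8^{-j}/32$, and mutually orthogonal closed infinite-dimensional subspaces $H_j$. In $H_j$, construct $E_j$ with $n=n_j$ and $\tau_j=2^{-j}/\sqrt{n_j}$. At time $t$, choose the $t$-th vector for every $j$ with $n_j\ge t$, so that (3.9) holds in each subspace. The method is answered according to
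$$\phi=\sum_{j\ge1}2^{-j-1}\omega(\eta_j)E_j.$$
This series converges at $0$, and its series of gradients converges uniformly. By Lemma 11, $\nabla\phi$ has modulus $\omega$.

Each $E_j$ has a minimizer in $H_j$ of norm $2^{-j}$. Their sum lies in $B(0,1)$ and minimizes all $E_j$ simultaneously. For $t\le n_j$, (3.9) gives $E_j(u_t)\ge-\tau_j/4$. Since $\eta_j=2^{-j}n_j^{-3/2}/12$,
$$\Delta(u_t)\ge2^{-j-1}\omega(\eta_j)\cdot\tfrac34\tau_j\ge8^{-j}\Omega(n_j)/32.\qquad∎$$

Thus the little-$o$ in Theorem 10 cannot be replaced by any prescribed vanishing factor. In the next theorem an inner minimizer is known in advance, so the whole difficulty lies in the selection.

**Theorem 13.** *For each $m>1$ there is $\alpha_m>0$ with the following property. Let $\omega$ be a modulus such that $\omega(1)=1$ and $\omega(t)/t^{m-1}$ is nonincreasing. Let $h=\frac12\|\cdot+a_0\|^2$, where $\|a_0\|=1$. For every method and every integer $N\ge1$, there is a convex differentiable $\phi$ such that:*

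*1) $\nabla\phi$ has modulus $\omega$ on $H$, and $0\in S^\star$;*

*2) $\Delta(x)\ge\alpha_m\operatorname{dist}(x,S^\star)^m$ whenever $\operatorname{dist}(x,S^\star)\le1$;*

*3) $\min_{t\le N}\|u_t-v^\star\|\ge\Lambda(N)/23$.*

*Proof.* Write $\Lambda=\Lambda(N)$, which is at most $1$, and set
$$n=2N,\qquad\tau=\frac{\Lambda}{4\sqrt n},\qquad d=\frac{\Lambda^2}4.$$
Take $a_1,\dots,a_n$ orthogonal to $a_0$, and define
$$K=\{x:\langle a_0,x\rangle\ge-d,\ \langle a_i,x\rangle\le0\ \text{for }1\le i\le n\},$$
$$\zeta(x)=\frac{E(x)}\tau-\frac{\langle a_0,x\rangle}d,\qquad\Theta(t)=\int_0^t\min\{1,\xi_+\}^{m-1}\,d\xi,$$
$$\phi_0(x)=d^m\Theta(\zeta(x))+\Theta(\operatorname{dist}(x,K)),\qquad\phi=\frac{\phi_0}{5000m}.$$
The function $\Theta$ is convex, nondecreasing and continuously differentiable. It vanishes on $(-\infty,0]$ and equals $t^m/m$ on $[0,1]$. Hence $\phi$ is convex and differentiable, $\min\phi=\phi(0)=0$, and $S^\star=K\cap\{\zeta\le0\}$.

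The vector $x-P_Kx$ does not involve any $a_i$, $i\ge1$, with $\langle a_i,x\rangle=0$. We may therefore choose the vectors during the run so that (3.9) holds.

**Step 1: the modulus.** Put $\kappa=\min\{1,m-1\}$. The assumption on $\omega$ and the formula for $\Theta'$ give, for $t,t_0>0$ and $\xi,\xi'\in\mathbb R$,

$$\min\{1,t/t_0\}^\kappa\le\frac{\omega(t)}{\omega(t_0)},\qquad|\Theta'(\xi)-\Theta'(\xi')|\le m\min\{1,|\xi-\xi'|\}^\kappa.\tag{3.10}$$

By (2.3),
$$d^m\le\Lambda^{2m}=4\sqrt2\,\tau\,\omega(96\sqrt2\,\eta)\le768\,\tau\omega(\eta).$$
Also $d^m\le d\,\omega(d)$. With $t_0=\min\{\tau,d\}$, we thus have $d^m\le768\,t_0\omega(t_0)$ and $\|\nabla\zeta\|\le2/t_0$. By (3.10), Lemma 11 and $0\le\Theta'\le1$, the gradient $d^m\Theta'(\zeta)\nabla\zeta$ of the first term of $\phi_0$ has modulus
$$d^m\Big(\frac{4m}{t_0\omega(t_0)}+\frac2{\tau\omega(\eta)}\Big)\omega\le768(4m+2)\,\omega.$$

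The second term has gradient $J(x-P_Kx)$, where $J(u)=\Theta'(\|u\|)u/\|u\|$ and $J(0)=0$. For nonzero $u,v$ and $t=\|u-v\|$,
$$\|J(u)-J(v)\|\le mt^\kappa+2\|u\|^\kappa\min\{1,t/\|u\|\}\le(m+2)t^\kappa.$$
The final bound extends to zero vectors by continuity. Since $\|J\|\le1$ and $I-P_K$ is nonexpansive, (3.10) shows that this gradient has modulus $(m+2)\omega$. The two constants sum to less than $5000m$, which proves 1).

**Step 2: the error bound.** Let $x'=P_Kx$. This projection can only lower the coordinates along $a_1,\dots,a_n$ and raise the coordinate along $a_0$. Hence $\zeta(x')\le\zeta(x)$. Moreover, $E(x')\le0$, so $\zeta(x')\le1$. The point $x'+d\,\zeta(x')_+a_0$ belongs to $S^\star$, and therefore
$$\operatorname{dist}(x,S^\star)\le\operatorname{dist}(x,K)+d\,\zeta(x')_+.$$
If $\operatorname{dist}(x,S^\star)\le1$, then $\operatorname{dist}(x,K)\le1$ and
$$\phi_0(x)\ge\frac{(d\,\zeta(x')_+)^m+\operatorname{dist}(x,K)^m}m\ge\frac{2^{1-m}}m\operatorname{dist}(x,S^\star)^m.$$
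This proves 2) with $\alpha_m=2^{1-m}/(5000m^2)$.

**Step 3: the selected point.** The point $-da_0-\tau\sum_{i=1}^na_i$ belongs to $S^\star$. Since $n\tau^2=d/4$ and $d\le1/4$,
$$\|v^\star+a_0\|^2\le(1-d)^2+d/4\le(1-d/2)^2.$$
Thus $\langle a_0,v^\star\rangle\le-d/2$, and $\zeta(v^\star)\le0$ gives $E(v^\star)\le-\tau/2$. By Lemma 11, $\langle a_i,v^\star\rangle\le-\tau/4$ for $1\le i\le n$. For $t\le N$, the point $u_t$ is orthogonal to $a_N,\dots,a_{2N}$. Consequently,
$$\|u_t-v^\star\|\ge\frac{\sqrt N\,\tau}4=\frac{\Lambda}{16\sqrt2}\ge\frac\Lambda{23}.\qquad∎$$

On the class defined by 1) and 2), take $x_0=0$ and $G=\nabla h$. Then $s=L=\rho_0=1$, $\|p\|\le1$, $\|v^\star\|\le2$, $\Delta(x_0)=0$ and $g^\star=0$. By Remark 2, the constant in Theorem 9 is uniform on this class. Each iteration uses two gradients of $\phi$, so **the minimax distance to the bilevel solution after $N$ evaluations has exact order $\Lambda(N)$.** The monotonicity condition in Theorem 13 is automatic for $m\ge2$. For $\omega(t)=t^\nu$, it means $m\ge1+\nu$.

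## 4. Applications

We state the resulting guarantees for the two types of models considered in [1]. We report no numerical experiments.

### 4.1. Image restoration

Let $X=[0,1]^2$, let $T:H\to L^2(X)$ be a bounded linear blurring operator, and let $y\in L^2(X)$ be the observed image. For $\nu\in[0,1]$, consider
$$\phi(x)=\frac1{1+\nu}\int_X|Tx-y|^{1+\nu},\qquad h(x)=\frac12\|x\|^2,$$
with any regularizer $\psi$ for which B1 holds. Values $\nu<1$ reduce the influence of outliers.

The scalar map $t\mapsto|t|^\nu\operatorname{sign}t$ has modulus $2t^\nu$. By Jensen's inequality, the subgradient
$$\phi'(x)=T^*\big(|Tx-y|^\nu\operatorname{sign}(Tx-y)\big)$$
has modulus $2\|T\|^{1+\nu}t^\nu$. Algorithm 2 with $s=1$ therefore converges strongly to the minimum-norm restoration, with inner error $o(n^{-(1+3\nu)/2})$. It needs no estimate of $\|T\|$.

### 4.2. Data classification

Let $H$ be finite-dimensional, $\phi(x)=\|Tx-y\|^2$ and $\psi=\beta\|\cdot\|_1$, where $T$ is a feature matrix and $\beta>0$. Theorem 7 gives convergence to the selected weights and inner error $o(1/k^2)$ for every real-valued strongly convex $h$. An example is $h(x)=\frac12\|x\|^2+\|Vx\|_1$ with an arbitrary matrix $V$. The only proximal operation required is soft thresholding. If the squared loss is replaced by the hinge loss, condition A fails in general, but part 2) of Theorem 7 still applies.

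## 5. Conclusions

The bilevel and viscosity problems of [1] can be solved with strong convergence without differentiability and without a hypothesis on the step sizes. For every modulus of continuity of the gradient, selection is compatible with the optimal inner rate. Under an error bound, equation (2.3) gives the optimal rate for the distance to the selected solution in the range of Theorem 13.

These results concern Algorithms 1 and 2, and we make no new claim about the iteration of [1] itself. The lower bounds concern deterministic methods in infinite dimension. When $m$ is unknown, Theorem 10 loses a power of $\ln n$ in the distance, and we do not know whether some loss is necessary.
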